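# The limits of lossless abstraction in hold'em poker

Claude

*Autonomous unpublished manuscript*

A card abstraction computed from the deck and the hand ranking alone has to work for every betting tree. We determine how small such an abstraction can be in two standard poker games. Our abstractions are the perfect-recall *information filters* of Gilpin and Sandholm. We call a filter *lossless* if every Nash equilibrium of the filtered game is an equilibrium of the original, for every betting tree with observable actions and showdown payoffs. For Texas Hold'em with two or more players, we prove that the coarsest lossless filter is suit isomorphism, which has 2,428,287,420 river classes. For Rhode Island Hold'em it is strictly coarser than suit isomorphism, with 13, 325 and 7,969 classes in the three rounds. Both lower bounds already hold for two-player zero-sum games. If a filter need only preserve the value of those games, Rhode Island Hold'em still requires at least 7,813 last-round classes, and both lower bounds hold in full once sealed moves are allowed. The linear program reported for the *GameShrink* abstraction of Rhode Island Hold'em corresponds to at most 1,803 last-round classes, so that abstraction loses value on some betting tree. We make no claim about its loss under the standard betting rules.

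Additional Key Words and Phrases: Automated abstraction, card removal, computer poker, information filters, lower bounds, suit isomorphism

## 1. INTRODUCTION

The cost of solving a poker game grows with the number of card situations that a strategy tells apart. Solvers therefore begin by merging situations, preferably in a way that changes nothing. One such merge is evident: renaming the suits has no effect on play. It saves a factor of at most 24, and it was used in solving heads-up limit Texas Hold'em [Bowling et al. 2015].

One would expect much more to be available. Most river cards make no flush possible, so their suits look irrelevant. Many low cards take no part in a player's best hand. Gilpin and Sandholm [2007] proposed an algorithm, *GameShrink*, to find such redundancies automatically. It examines the cards and the hand ranking without traversing the betting tree, and on Rhode Island Hold'em it shrank the linear program by a factor of more than 73.

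This raises a question that, to our knowledge, has not been studied. *How much lossless abstraction does poker admit beyond the symmetry of the suits?*

### 1.1 Our approach

We bound all filters at once, however they are computed. A method that ignores the betting must be correct for every betting tree, so that is what we require of a lossless filter (Section 2). Our main results are the following.

**Theorem 4.1** *In Texas Hold'em with $2\le n\le 23$ players, suit isomorphism is lossless, and every lossless filter refines it.*

**Theorem 5.1** *In Rhode Island Hold'em with $2\le n\le 50$ players, consider the filter that records the rank of each card seen and whether it has the suit of the flop card. This filter is lossless, and every lossless filter refines it.*

Table I. Numbers of classes.

| Filter | Round 1 | Round 2 | Round 3 | Round 4 |
|---|---|---|---|---|
| Texas, coarsest lossless (suit isomorphism) | 169 | 1,286,792 | 55,190,538 | 2,428,287,420 |
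| Rhode Island, suit isomorphism | 13 | 325 | 9,997 | |
| Rhode Island, coarsest lossless | 13 | 325 | 7,969 | |

The proofs rest on card removal. Once a filter distinguishes some kind of hand, the opponent can play that kind differently. A player must then know how many such hands the opponent could hold, and this forces further distinctions. In Texas Hold'em we start from one distinction, between a pair of aces and all other hands, and show that it spreads until only the names of the suits are left. No step uses a computer enumeration.

Losslessness concerns every equilibrium of the filtered game. Section 6 treats the weaker requirement that the filter support *some* optimal strategy in two-player zero-sum games.

### 1.2 The GameShrink abstraction of Rhode Island Hold'em

In a standard betting round of Rhode Island Hold'em, each player has four decision nodes with ten actions in all, and seven leaves lead to the next round. A filter with $k_1,k_2,k_3$ classes therefore gives a sequence-form linear program with
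$$14(k_1+7k_2+49k_3)+2$$
rows. With no abstraction this is 91,224,226, exactly the figure in [Gilpin and Sandholm 2007]. Their figure after *GameShrink* is 1,237,238, which forces $k_3\le 1{,}803$. The coarsest lossless filter gives 5,498,768 rows.

Thus the published filter is not lossless, and by Theorem 6.1 it loses value in some two-player zero-sum game on the same cards. Since *GameShrink* does not consult the betting tree, the general guarantee stated for it cannot hold for the procedure that produced this filter. This does not show that the published strategies are exploitable under the particular betting rules for which they were computed.

An example shows why merging by showdown odds is unsafe. Suppose a player holds A♠ and the flop is 9♦. Whether the turn is 2♣ or 3♣, she beats 40 cards, ties with 3 and loses to 6. But the cards that beat her differ, and this matters whenever the opponent has been betting deuces and threes differently.

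## 2. HOLD'EM GAMES

### 2.1 Deals and betting trees

*Definition 2.1.* A *hold'em deal* uses a uniformly shuffled deck and has $r$ rounds. In round 1, each of $n\ge2$ players privately receives a *hand* of $\gamma\ge1$ cards. In each round $j\ge2$, a set $b_j$ of prescribed size is added to the public *board*. A fixed ranking of hands on the complete board gives the *showdown order* of the players, with ties allowed. The round-$j$ *view* of a player with hand $x$ is $s=(x,b_2,\dots,b_j)$.

Cards dealt together are unordered. Cards outside a view are *unseen*. For two players, the *outcome* $o$ is $1$, $0$ or $-1$ as player 1 wins, ties or loses.

*Definition 2.2.* A *showdown game* consists of a deal and a finite tree of publicly observed actions, divided into rounds. Payoffs at a leaf before the last round are independent of the cards. Payoffs at a last-round leaf depend on the cards only through the showdown order, and a player's payoff does not decrease when she moves up in that order.

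Limit poker and no-limit poker with finitely many bet sizes are examples. The games that we construct in Sections 3 and 6.1 are games with ordered signals in the sense of [Gilpin and Sandholm 2007, Definition 2.1].

Both of our deals use the 52-card deck, with ranks numbered $2,\dots,14$.

- *Texas Hold'em* has $\gamma=2$, board sets of sizes 3, 1 and 1, and the usual ranking by the best five of seven cards.
- *Rhode Island Hold'em* [Shi and Littman 2002] has $\gamma=1$ and two board cards, the *flop* and the *turn*. Its categories, from the highest, are straight flush, three of a kind, straight, flush, pair and high card. There are twelve straights, from A23 to QKA.

### 2.2 Filters and equilibria

*Definition 2.3.* A *filter* $F$ partitions the views of each round into *classes*, so that the class of a view determines the classes of its earlier views. All players use the same filter. We say that $F$ *refines* $F'$ if every class of $F$ lies within a class of $F'$.

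A strategy is *filtered* if it depends on the cards only through the current class. The game $\Gamma_F$ is $\Gamma$ with all players restricted to filtered strategies. A player's *final class* is the class of her last-round view. *Suit isomorphism*, $F_{\rm suit}$, is the filter whose classes are the orbits under permutations of the suits.

*Definition 2.4.* A filter $F$ is *lossless for* $\Gamma$ if every Nash equilibrium of $\Gamma_F$ is a Nash equilibrium of $\Gamma$. It is *lossless* if this holds for every showdown game on the given deal.

## 3. STABLE FILTERS

We first reduce the problem to one about cards alone.

*Definition 3.1.* A filter is *$n$-stable* if the following holds in the $n$-player deal. Given a player's view in any round, the joint distribution of all final classes and the showdown order depends only on the class of that view.

PROPOSITION 3.2. *An $n$-stable filter is lossless for the $n$-player deal.*

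PROOF. Fix filtered strategies for everyone except player $i$. For a leaf $z$, let $\pi(z)$ be the product of their action probabilities on the path to $z$. It is a function of their final classes.

Define $v(h,s)$ for each node $h$ and each view $s$ of the same round, as follows. At a leaf, $v(z,s)=\mathbb E[\pi(z)u_i(z)\mid s]$, where $u_i$ is player $i$'s payoff. At her own nodes take the maximum over the children, and at other players' nodes take the sum. Between rounds, take the expectation over her next view. This is the usual recursion for a best response.

By stability, the leaf values and the distribution of her next class depend only on her current class. By backward induction, so does $v$. Hence she has a filtered best response, and an equilibrium of $\Gamma_F$ admits no profitable deviation in $\Gamma$. □

For the other direction we use a standard fact [Lovász 1979]. The *disjointness matrix* of the $\gamma$-subsets of an $N$-set has entry 1 for disjoint pairs and 0 otherwise. For $N\ge2\gamma$ its eigenvalues are $(-1)^i\binom{N-\gamma-i}{\gamma-i}$, $0\le i\le\gamma$. In particular, it is nonsingular.

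PROPOSITION 3.3. *For every hold'em deal there are two-player zero-sum showdown games $T_1,\dots,T_r$, each with 32 action sequences, such that a filter lossless for all of them is 2-stable. Consequently, a filter that is lossless for any $n\ge2$ is 2-stable.*

PROOF. In $T_j$, player 1 says *in* or *out* in round 1. She then says *take* or *leave* in round $j$. At the end of the last round, player 2 names a function $w:\{-1,0,1\}\to\{-1,1\}$. Player 1 receives $3o$ if she said *out*, and $3o+w(o)$ otherwise. These payoffs increase with $o$, and the term $3o$ affects no decision.

Let $B$ be player 2's final class, and take any real functions $\varphi_{\rm take}(B,o)$ and $\varphi_{\rm leave}(B,o)$. After both are scaled by a small positive constant, a filtered strategy of player 2 realizes them as the expected value of $w(o)$ after *take* and after *leave*. A *plan* is a rule for choosing between these two actions, and its *gain* is the expectation of the chosen function. Losslessness implies:

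(∗) If no filtered plan has positive gain conditional on any first-round class, then no plan has positive gain conditional on any hand.

Indeed, under this hypothesis, always saying *out* forms an equilibrium of the filtered game with player 2's strategy. We apply (∗) in the first two of three steps.

STEP 1. Let $X_1,\dots,X_k$ be the first-round classes. Let $\beta(x)\in\mathbb R^k$ be the distribution of player 2's first-round class given player 1's hand $x$, and let $\bar\beta_l$ be its average over $X_l$.

Given $a\in\mathbb R^k$, let both functions equal $a_i-\max_l\langle a,\bar\beta_l\rangle$ when player 2's hand is in $X_i$. By (∗), $\langle a,\beta(x)\rangle\le\max_l\langle a,\bar\beta_l\rangle$ for all $x$. So every $\beta(x)$ is in the convex hull of the $\bar\beta_l$.

The matrix with rows $\beta(x)$ is, up to a scalar, the disjointness matrix times the matrix of class indicators. It therefore has rank $k$, and the $k$ vectors $\bar\beta_l$ must be linearly independent. Hence for any numbers $v_1,\dots,v_k$ there is a function $\psi_0(B)$ with $\mathbb E[\psi_0\mid x\in X_l]=v_l$ for all $l$.

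STEP 2. We show that for every function $\psi(B,o)$, the quantity $\mathbb E[\psi\mid s]$ is constant on each round-$j$ class $C$. Subtracting a constant, assume that $\mathbb E[\psi\mid C]=0$.

Let $v_l$ be the largest gain of a filtered plan, conditional on $X_l$, when *take* pays $\psi$ and *leave* pays 0. Choose $\psi_0$ as in Step 1, and put $\varphi_{\rm take}=\psi-\psi_0$ and $\varphi_{\rm leave}=-\psi_0$. The best filtered plan now has gain zero on every $X_l$, and it is indifferent on $C$.

If $\mathbb E[\psi\mid s]$ were not identically zero on $C$, we could change this plan on $C$ to take exactly when $\mathbb E[\psi\mid s]>0$. The gain would become positive, contrary to (∗).

STEP 3. Let $V$ be the space of functions of last-round views that are constant on classes. Let $(K\psi)(s)$ be the expectation of $\psi$ at the opponent's last-round view, given $s$. On each fixed board, $K$ is a nonzero multiple of a disjointness matrix, so $K$ is injective. By Step 2 it maps $V$ into $V$, and hence onto $V$.

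Let $A$ be a final class of player 1, and let $H$ be an event determined by $(B,o)$. By Step 2, the function $s\mapsto\mathbf 1[s\in A]\Pr(H\mid s)$ belongs to $V$. It thus equals $K\psi$ for some $\psi\in V$. For a view $s'$ of any round, taking conditional expectations gives
$$\Pr(\text{final class }A\text{ and }H\mid s')=\mathbb E[\psi(B)\mid s'].$$
By Step 2, the right side depends only on the class of $s'$. This is 2-stability.

For $n>2$, add players who never move and always receive zero. This does not change the joint distribution of the board and the first two hands. □

Fix a 2-stable filter. Call a quantity *retained* in round $j$ if it is constant on the classes of that round. We will use three consequences of the definitions.

1. A quantity retained in one round is retained in later rounds.
2. Suppose an event is described by the outcome and by retained quantities of either player, from any rounds. Then its probability given the current view is retained.
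3. In particular, the number of possible opposing hands that have a currently retained property is retained.

## 4. TEXAS HOLD'EM

THEOREM 4.1. *In Texas Hold'em with $2\le n\le23$ players, $F_{\rm suit}$ is lossless. Every 2-stable filter, and hence every lossless filter, refines $F_{\rm suit}$.*

PROOF. A suit permutation maps the deals consistent with a view bijectively to those consistent with its image. It preserves all classes of $F_{\rm suit}$ and the showdown order. So $F_{\rm suit}$ is $n$-stable, and Proposition 3.2 applies.

Now fix a 2-stable filter. Four claims will show that it refines $F_{\rm suit}$. Call a complete board *dead* if all hands disjoint from it tie.

CLAIM 4.2. *The dead boards are (i) those with ranks AKQJT in which no suit occurs exactly three or four times, and (ii) those consisting of four of a kind and a card of the highest remaining rank.*

PROOF OF CLAIM 4.2.

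CASE 1. *The board has four of a kind.* Only the kicker matters. All hands tie exactly when no hand can improve on the fifth board card.

CASE 2. *The board has a repeated rank, but not four of a kind.* Some hand completes four of a kind. A hand that avoids the board's ranks, and avoids any suit occurring at least three times, makes neither four of a kind nor a straight flush. So the board is not dead.

CASE 3. *The board has five distinct ranks.* No full house or four of a kind is possible.

If a suit occurs exactly three or four times, some hands make a flush and others make at most a straight.

If a suit occurs five times, a hand outside that suit plays the board. A royal flush cannot be improved. Any other straight flush is improved by the next card of the suit, and any other flush by the highest missing card of the suit.

Otherwise no flush is possible. If the board is not a straight, pairs of two different board ranks make different three-of-a-kinds. If it is a straight, a pair of a board rank plays the board, and the board can be improved exactly when it is not ace-high. □

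CLAIM 4.3. *The ranks in the hand, and the ranks dealt to the board in each round, are retained.*

PROOF OF CLAIM 4.3.

STEP 1. *Holding two aces is retained.* Call a last-round view a *sure tie* if it ties with probability one. This property is retained. The board is dead exactly when the player's view and every possible opposing view are sure ties, because any two hands have a third disjoint from both and from the board. So deadness is retained in the last round. Its probability is then retained in the first round, and so is the number of dead boards that share a card with the hand.

Every card of rank ten or higher lies in the same number $m$ of boards of type (i). An ace lies in 16 boards of type (ii), and any other card lies in at most 5. Two aces lie together in 4 dead boards, so they meet $2m+28$ in all. Any other hand meets at most $2m+21$.

STEP 2. *If holding a pair of rank $q$ is retained, then so are the numbers of cards of rank $q$ in the hand and on the board.* In round 1 the opponent has 6, 3 or 1 such pairs available, as the hand contains 0, 1 or 2 cards of rank $q$. So the number in the hand is retained. In each round, the expected number in the opponent's hand is therefore retained. This gives the number unseen, and hence the number on the board.

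STEP 3. *Holding a pair of any given rank is retained.* By Steps 1 and 2, we may restrict attention to hands without aces, and the following last-round property is retained: the board contains four aces, and the player wins with positive probability.

Let $h$ be the highest rank in the hand, and let $k$ be the rank of the fifth card of such a board. If $k\ge h$, the player plays the board and cannot win. If $k<h$, at least two cards of rank $k$ are unseen, and she beats that pair. So the number of boards with the property is the number of cards of rank below $h$ outside her hand. This is $4(h-2)$ if the hand is a pair, and $4(h-2)-1$ otherwise.

This number is retained in round 1, and it identifies each pair. Step 2 now applies to every rank. □

CLAIM 4.4. *Whether the hand is suited is retained.*

PROOF OF CLAIM 4.4. Suppose the hand has two different ranks, and fix three other ranks $q_1,q_2,q_3$. Consider the event that the board has ranks $q_1q_1q_1q_2q_3$, the opponent holds the same two ranks as the player, and the player wins. By Claim 4.3, its probability is retained in round 1.

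Beating a hand of the same ranks requires a flush, and these boards have at most three cards of a suit. So the probability is zero for an unsuited hand. For a suited hand it is positive, since the board may contain $q_1,q_2,q_3$ in her suit. □

It remains to follow the suits on the board. Fix a round $j$. The *column* of a suit $u$ is the set of pairs $(q,i)$, with $i\le j$, such that the card of rank $q$ and suit $u$ was dealt to the board in round $i$.

CLAIM 4.5. *The multiset of the four columns is retained in round $j$. So is, for each rank $a$, the multiset of columns of the suits in which the player holds rank $a$.*

PROOF OF CLAIM 4.5. Call a hand a *probe* if it is suited and at least one of its ranks is absent from the board. Being a probe is retained, by Claims 4.3 and 4.4.

STEP 1. *For a probe, the column of its suit is retained.* Let the probe have suit $u$ and ranks $\{p,a\}$, with $p$ absent from the board. Neither rank occurs in the column of $u$. For any other rank $q$, let $m_i(q)$ be the number of cards of rank $q$ on the board by round $i\le j$. In round $i$, the number of possible opposing suited hands with ranks $\{p,q\}$ is
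$$3-m_i(q)+\mathbf 1[\text{the card of rank }q\text{ and suit }u\text{ is on the board by round }i].$$
This number and $m_i(q)$ are retained, so the indicator is retained. These indicators determine the column.

STEP 2. Now take an arbitrary view. It contains at most seven ranks. Choose two absent ranks $p,p'$; by Claim 4.3 the same choice works throughout its class.

For $a\ne p$, the possible opposing suited hands with ranks $\{p,a\}$ are probes. There is one for each suit in which rank $a$ is unseen. By Step 1, the multiset $\mathcal C_a$ of the columns of those suits is retained.

In particular $\mathcal C_{p'}$, the multiset of all four columns, is retained. Delete from it the columns in which rank $a$ occurs, and then subtract $\mathcal C_a$. What remains are the columns of the suits in which the player holds rank $a$. □

We can now finish the proof of Theorem 4.1. Take two views in the same class. By Claims 4.3 and 4.5, the cards of their hands can be matched so that ranks and columns agree. By Claim 4.4, this matching induces a well-defined injection between the suits involved. The two multisets of columns agree, so the injection extends to a permutation of all four suits that preserves columns. That permutation carries the first view to the second. □

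### 4.1 Dependence on the hand ranking

Lossless filters need not come from symmetries of the deck, even when hands have two cards. Let the cards be the vertices of a $d$-regular graph with $m$ edges and no nontrivial automorphism. Deal no board, and let edges beat non-edges, with all other comparisons tied. An edge is disjoint from $m-2d+1$ edges, and a non-edge from $m-2d$. The filter with the two classes "edge" and "non-edge" is therefore 2-stable, and so it is lossless for two players.

## 5. RHODE ISLAND HOLD'EM

Write $x,f,t$ for the player's card, the flop and the turn, and write $\sim$ for "has the same suit as". The filter $F_{\rm RI}$ records

- in round 1, the rank of $x$;
- in round 2, also the rank of $f$ and whether $x\sim f$;
- in round 3, also the rank of $t$ and whether $t\sim f$.

There are 156 second-round classes with $x\sim f$, each with $11+13$ continuations. There are 169 others, each with $12+13$ continuations. This gives 325 second-round classes and $156\cdot24+169\cdot25=7{,}969$ final classes. Unlike $F_{\rm suit}$, this filter ignores whether $x\sim t$ when neither card has the flop's suit.

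THEOREM 5.1. *In Rhode Island Hold'em with $2\le n\le50$ players, $F_{\rm RI}$ is lossless. Every 2-stable filter, and hence every lossless filter, refines $F_{\rm RI}$.*

PROOF. Color each card by its rank and by whether it has the flop's suit. A player's final class and hand value are determined by the rank of the flop and the colors of her card and the turn. In rounds 2 and 3, her class determines the number of unseen cards of each color, and the cards unknown to her are a uniform sample of the unseen cards. This gives the condition of Definition 3.1 in those rounds. In round 1 it follows from suit symmetry. By Proposition 3.2, $F_{\rm RI}$ is lossless.

The converse uses two claims about the two-player deal.

CLAIM 5.2. *$\mathbb E[o\mid x]$ is a strictly increasing function of the rank of $x$.*

PROOF OF CLAIM 5.2. For $x$ of rank $a$, let $S(a)$ be the sum of $o$ over all opposing cards $y$ and all $\binom{50}{2}=1{,}225$ unordered boards.

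STEP 1. First suppose that straights are not recognized, so that a straight flush is an ordinary flush. Let $y$ have a given rank below $a$. There are no ties.

If $y\sim x$, then $y$ wins on the 3 boards that give it three of a kind, and on the $3\cdot44=132$ boards with one card of its rank and none of rank $a$. That is 135 boards. If $y\not\sim x$, then 11 of those 132 boards give $x$ a flush, while 66 further boards give $y$ a flush. That is 190 boards.

So each lower rank contributes $4\cdot1225-2(135+3\cdot190)=3490$ to the sum. By symmetry, each higher rank contributes $-3490$ and rank $a$ contributes 0. Without straights, the sum thus rises by 6980 from each rank to the next.

STEP 2. Now recognize straights. Comparisons between equal ranks do not change. Between different ranks, the outcome can rise only if $x$ makes a straight and previously lost. It can fall only if $y$ makes a straight and previously lost. Let $G(a)$ and $L(a)$ count the pairs ($y$, board) of these two kinds.

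A card makes a straight on at most 48 boards, of which at most 12 are suited. For $y$ to have won there, it must have a higher rank, pair the board, or make a flush. Hence
$$G(a)\le48\cdot4(14-a)+48\cdot6+12\cdot11=192(14-a)+420.$$

For $L(a+1)$, the card $x$ has rank $a+1$, and there are three possibilities.

- The card $y$ is lower. This gives at most $4(a-1)\cdot48$ pairs.
- The card $x$ pairs the board. There are at most 3 straights through its rank, 3 choices of the board card of that rank, 16 choices of the other two cards, and 2 choices of which is $y$. This gives at most 288 pairs.
- The card $x$ makes a flush. There are 12 straights, 3 choices of the rank of $y$, and 4 of its suit. This gives at most 144 pairs.

So $L(a+1)\le192(a-1)+432$, and
$$S(a+1)-S(a)\ge6980-2\bigl(G(a)+L(a+1)\bigr)\ge6980-2\cdot3348>0.\qquad\square$$

Let $\lambda_j$ be the joint distribution of the opponent's rank and the outcome, given the player's round-$j$ view.

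CLAIM 5.3. *The distributions $\lambda_1,\dots,\lambda_j$ determine the round-$j$ class under $F_{\rm RI}$.*

PROOF OF CLAIM 5.3. The distributions of the opponent's rank give the number of unseen cards of each rank in each round. They therefore give the ranks of $x$, $f$ and $t$.

A card beats another of the same rank exactly when it makes a flush or a straight flush. So $x\sim f$ if and only if $\lambda_2$ gives positive probability to beating the rank of $x$.

If $t\not\sim f$, then under $\lambda_3$ a tie is possible and the outcome is a function of the opponent's rank. If $t\sim f$, one of these properties fails, as follows.

- If $x$ has the board's suit, no tie is possible.
- If $x$ has another suit and does not pair the board, then one card of its rank beats it and two tie.
- If $x$ pairs the board, take a rank that neither pairs the board nor completes a straight. One card of that rank beats $x$ and three lose. □

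By Claim 5.2, a 2-stable filter retains the rank of $x$. It therefore retains each $\lambda_j$, and by Claim 5.3 it refines $F_{\rm RI}$. □

## 6. VALUE-PRESERVING FILTERS

Proposition 3.3 exploits the freedom that Nash equilibrium allows off the path of play. One may wonder whether the distinctions it forces are ever needed to play optimally. Say that $F$ *preserves the value* of a two-player zero-sum game if player 1 has a filtered strategy that is optimal against an unrestricted opponent.

### 6.1 Observable moves

THEOREM 6.1. *A filter that preserves the value of every two-player zero-sum showdown game on the Rhode Island Hold'em deal has at least 7,813 final classes.*

PROOF. For a view $s$ and an interval $I$ of ranks, define $M_I(s)\in\mathbb R^3$ by
$$M_I(s)_\omega=\Pr(\text{the opponent's rank is in }I\text{ and }o=\omega\mid s).$$
Let $s,s'$ lie in the same round-$j$ class. The proof has three steps.

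STEP 1. *For every $I$, the vectors $M_I(s)$ and $M_I(s')$ are linearly dependent.* If not, choose $\varphi\in\mathbb R^3$ with $\langle\varphi,M_I(s)\rangle>0>\langle\varphi,M_I(s')\rangle$.

Let $e(y)=\mathbb E[-o\mid y]$ be the expected outcome for player 2 when holding $y$. By Claim 5.2 there are $\theta_1<\theta_2$, different from all values of $e$, such that $\theta_1<e(y)<\theta_2$ exactly when the rank of $y$ is in $I$.

In round 1, let player 2 choose among the payoffs $\theta_1+o$, $0$ and $-o-\theta_2$. In round $j$, let player 1 say *take* or *leave*. If she takes and player 2 chose the middle option, player 2 pays her $\eta\varphi_o$. A further payment of $3o$ to her at every leaf makes this a showdown game when $\eta>0$ is small.

For small $\eta$, player 2 has a strictly best choice with each card, whatever player 1 does. It is the middle option exactly on $I$. Every optimal strategy of player 1 is a best response to this behavior. After the middle option, it must take at $s$ and leave at $s'$. It is then not filtered, a contradiction.

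STEP 2. Call a view *informative* if, given that view, the outcome is not independent of the opponent's rank. *If $s$ is informative, then $\lambda_j$ is the same at $s$ and $s'$.*

Put $P_a=M_{[2,a]}(s)$ and $P'_a=M_{[2,a]}(s')$. The vectors $P_{14}$ and $P'_{14}$ are dependent probability vectors, so they equal a common vector $Q$.

Suppose that $P_a$ and $Q$ are linearly independent. Step 1, applied to $[2,a]$ and its complement, gives $P'_a=\alpha P_a$ and $Q-P'_a=\alpha'(Q-P_a)$ for some $\alpha,\alpha'$. Adding these shows that $\alpha=\alpha'=1$, so $P'_a=P_a$. The same conclusion holds if $P'_a$ and $Q$ are independent.

Since $s$ is informative, there is an index $c$ with $P_c$ independent of $Q$, and so $P'_c=P_c$. At any index not yet covered we have $P_a=\mu Q$ and $P'_a=\mu'Q$. Step 1, applied to the interval between $a$ and $c$, shows that $\mu Q-P_c$ and $\mu'Q-P_c$ are dependent. Hence $\mu=\mu'$. All the partial sums agree, as required.

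STEP 3. Ties occur only between equal ranks, so a view is informative whenever a tie is possible. This covers all views in rounds 1 and 2. It also covers all final views in which $x,f,t$ are not of one suit.

If $x,f,t$ are of one suit, then $x$ beats every other card of its rank. Such a view is informative unless $x$ beats every unseen card, which holds for at most one $x$ on each board. So at most $13\cdot12=156$ final classes of $F_{\rm RI}$ contain uninformative views.

Choose one view from each of the other classes. By Step 2, applied in all three rounds, and Claim 5.3, no two of them share a class of the given filter. There are at least $7{,}969-156=7{,}813$ of them. □

For Texas Hold'em the two requirements differ. Suppose the board so far is A♠K♥Q♦J♣. If the river is a ten, both players know that they tie, and what remains is a game of perfect information. Player 1 can switch to its backward-induction solution without loss. Merging the four tens thus preserves the value of every two-player zero-sum showdown game, although it is not lossless.

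### 6.2 Sealed moves

Such exceptions disappear if players may make *sealed* moves, which the opponent does not observe. This goes outside Definition 2.2.

THEOREM 6.2. *For every hold'em deal there is a finite two-player zero-sum game with sealed moves, whose payoffs depend only on the moves and the outcome, such that every filter preserving its value refines a 2-stable filter. In particular, such a filter refines $F_{\rm suit}$ in Texas Hold'em and $F_{\rm RI}$ in Rhode Island Hold'em.*

PROOF. We build a list of functions $g_1,g_2,\dots$, each defined on the views of one round. A list defines a filter, which records the values of the functions belonging to the current and earlier rounds.

Start with the empty list. If the filter defined by $g_1,\dots,g_{k-1}$ is not 2-stable, there is a $\{0,1\}$-valued function $h_k$ of the outcome and of both players' values of $g_1,\dots,g_{k-1}$ such that
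$$g_k(s)=\mathbb E[h_k\mid s]$$
is nonconstant on a class of some round. Append $g_k$ to the list, as a function of that round. This strictly refines the filter, so the process ends with a 2-stable filter $F^*$.

In the game, each player seals a report $a_k$ from the range of $g_k$, in the round of $g_k$. Her penalty is $\sum_k\delta^k(a_k-\hat h_k)^2$. Here $\hat h_k$ is $h_k$ evaluated, from her side, at the outcome and at both players' reports with indices below $k$. (Set $h_k=0$ on combinations that cannot occur.) Each player pays her penalty to the other. Choose $\delta\in(0,1)$ with $2\delta/(1-\delta)<d^2$, where $d$ is the least gap between two values of any $g_k$.

Take an equilibrium in mixed strategies. We show by induction on $k$ that every pure strategy in its support reports $a_k=g_k(s)$ at every view. Assume this for smaller indices, so that $\hat h_k=h_k$. Suppose one of these strategies misreports $a_k$ with probability $p>0$, and correct that report alone.

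Terms with smaller index are unchanged, as is the opponent's $k$th term. Since $g_k$ is the conditional mean of $h_k$, the player's own $k$th term falls in expectation by at least $\delta^kd^2p$. The later terms of both penalties change in expectation by at most $2p\,\delta^{k+1}/(1-\delta)$ in total. The correction is strictly profitable, a contradiction.

Every optimal strategy is part of an equilibrium, so it reports every $g_k$ truthfully. If it is filtered, then each $g_k$ is constant on classes, and the filter refines $F^*$. Theorems 4.1 and 5.1 give the last assertion. □

## 7. RELATED RESEARCH

Information filters, and the requirement that every abstract equilibrium carry over, come from [Gilpin and Sandholm 2007]. Kroer and Sandholm [2014] bound the loss of abstractions in general extensive form games. Waugh [2013] gives an exact indexing of the suit classes, and Johanson [2013] counts them; the Texas Hold'em figures in Table I are these known counts. We know of no earlier proof that this number of classes is necessary.

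The closest work is that of Fu et al. [2024; 2025]. They identify equivalences beyond which certain outcome-based abstraction algorithms cannot distinguish hands, compare them with suit isomorphism, and measure the resulting loss experimentally. Their bounds concern particular families of algorithms, whereas ours concern all filters.

Several of our tools are adapted from elsewhere. Stability is an analogue of the equitable partitions used to reduce linear programs [Grohe et al. 2014] and of agreement of belief hierarchies [Mertens and Zamir 1985], and Proposition 3.2 is a routine argument of that kind. Charging a type-dependent fee through linearly independent beliefs, as in Proposition 3.3, is the idea of Crémer and McLean [1988]. The game in Theorem 6.2 adapts the known method of eliciting higher-order beliefs by scoring rules [Gossner and Mertens 2001; Dekel et al. 2006]. That a player's cards block some opposing hands is familiar to poker players. The new results are the exact filters for the two games and the bound of Theorem 6.1.

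## 8. CONCLUSIONS AND DISCUSSION

Among perfect-recall filters that preserve equilibria for every showdown game, suit isomorphism is optimal for Texas Hold'em. In Rhode Island Hold'em one can remove about a fifth of the last-round suit classes, and no more. Neither answer depends on the number of players. The difference comes from the second private card: suited hands act as probes, through which every coincidence of suits affects what the opponent may hold.

Our lower bounds use specially constructed betting trees, and a particular tree may admit a smaller exact abstraction. We leave open whether ordinary no-limit trees already force the same distinctions. We also leave open how many Texas Hold'em classes are needed to preserve the value when all moves are observable. Finally, a best-response computation in the unabstracted game would settle whether the published Rhode Island Hold'em strategies are exactly optimal under the standard rules.
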